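\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\Rd}{\mathbb R^d}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cL}{\mathcal L}
\newcommand{\ve}{\varepsilon}
\newcommand{\px}{\psi_{(\xi)}}
\newcommand{\uxx}{u_{(\xi)(\xi)}}

\begin{document}

\title[Interior regularity for degenerate Bellman equations]{A short proof of interior regularity for orthogonally invariant degenerate Bellman equations with constant coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Zhou's interior regularity theorems for the value function of a controlled, possibly degenerate, diffusion in a bounded $C^3$ domain. The diffusion, drift and discount coefficients do not depend on the state, the Bellman operator is invariant under orthogonal conjugation of the Hessian, and the defining function of the domain is a strict supersolution for all controls. Lipschitz payoffs give a weighted interior gradient bound. If in addition the terminal payoff is $C^{1,1}$ and the running payoffs are uniformly semiconvex, one gets a weighted Hessian bound and unique solvability of the Dirichlet problem. We derive both bounds from the classical maximum principle and one explicit barrier. A convexity assertion in the original statement is false as printed; we give a counterexample and prove the assertion for concave defining functions.
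\end{abstract}

\maketitle

\section{Introduction}

The subject of this paper is the interior smoothness of solutions of the Dirichlet problem
\begin{equation}\tag{\textbf{B}}\label{B}
\left\{
\begin{array}{rcll}
\displaystyle\sup_{\alpha\in A}\big[a^\alpha_{ij}u_{x^ix^j}+b^\alpha_iu_{x^i}-c^\alpha u+f^\alpha(x)\big]&=&0&\text{in }D,\\
u&=&g&\text{on }\partial D.
\end{array}\right.
\end{equation}
Here $D=\{\psi>0\}$ is a bounded $C^3$ domain, the coefficients $a^\alpha\ge0$, $b^\alpha$, $c^\alpha\ge0$ are bounded and independent of $x$, and every $a^\alpha$ may be singular. The natural candidate for a solution is the value function $v$ of the associated exit time control problem. When $g$ is only $C^{k,1}$, $k=0,1$, even a harmonic function need not be $C^{k,1}$ up to the boundary. So one cannot estimate the derivatives of order $k+1$ on $\partial D$ first and then propagate the estimate inward.

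For orthogonally invariant equations with $b^\alpha=0$ and $c^\alpha=0$, Krylov \cite{K93} obtained the interior gradient estimate. Zhou \cite{Z} admitted lower order terms and proved the second order estimate, with applications to Monge--Amp\`ere and Hessian equations in \cite{Z2,Z3}. Ivochkina \cite{I} and Ivochkina, Trudinger and Wang \cite{ITW} gave simplified accounts, for Hessian equations, of neighboring parts of Krylov's theory: the weak interior estimates, and the global estimates for smoother boundary data. We know of no proof of Zhou's second order theorem other than the original one.

Suppose that the operator in \eqref{B} is invariant under orthogonal conjugation of the Hessian, and that $a^\alpha_{ij}\psi_{x^ix^j}+b^\alpha_i\psi_{x^i}\le-1$ for all $\alpha$. We reprove the following results of \cite{Z}.
\begin{itemize}
\item If $g$ and the $f^\alpha$ are uniformly bounded and Lipschitz, then $v$ is locally Lipschitz and $|v_{(\xi)}|^2\le N(|\xi|^2+\px^2/\psi)$.
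\item If also $g\in C^{1,1}$ and the $f^\alpha$ are uniformly semiconvex, then $v$ is locally $C^{1,1}$, it satisfies
$-N(|\xi|^2+\px^2/\psi)\le v_{(\xi)(\xi)}\le N|\xi|^2/\psi$, and it is the only solution of \eqref{B} in $C^{1,1}_{loc}(D)\cap C(\bar D)$.
\end{itemize}
One further clause of \cite[Theorem 2.3]{Z} restates the lower Hessian bound as the convexity of a certain function. It is false for general $\psi$ (Remark \ref{false}), and we prove it for concave $\psi$. Every other assertion of \cite[Theorems 2.1--2.3]{Z} is proved in full.

The proof in \cite{Z} uses Krylov's quasiderivatives. It differentiates the controlled process twice under changes of time, measure and frame. It then builds one barrier near $\partial D$ and another inside, joins the two constructions along a sequence of stopping times, and proves moment bounds and limit theorems for the resulting processes. The upper Hessian bound and the solvability of \eqref{B} are taken from \cite{Z1}. Zhou expected that the argument could be rewritten in PDE language. Our proof does so and also removes most of its steps: there is a single barrier, nothing is glued, and no second quasiderivative occurs. Each estimate is a computation at one maximum point.

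Several ideas are inherited. The use of a barrier in the variables $(x,\xi)$, comparable to $|\xi|^2+\px^2/\psi$, belongs to the method of \cite{K93,Z}; our account of \cite{K93} follows Zhou's. Our operator $\cL$ is the generator of the state and its first quasiderivative, with frozen parameters and no change of measure. The matrix $R$ in Section \ref{sbar} is the correction used in \cite[Lemma 7.1]{Z}, and vanishing viscosity is used in \cite{Z} as well. Differentiation along rotations is familiar from \cite{CNS}. Adding $u^2$ or $|u_x|^2$ to a test function is the device of Bernstein and Pogorelov. What we believe to be new is the barrier \eqref{barrier}, and the observation that together with these classical devices it suffices for both estimates.

The theorems are stated in Section \ref{sthm}, and Section \ref{sout} describes the plan of the proof.

We sum over repeated indices. The gradient and Hessian of $u$ are $u_x$ and $u_{xx}$, and $u_{(\xi)}=(u_x,\xi)$, $\uxx=(u_{xx}\xi,\xi)$. For a matrix, $\|\sigma\|^2=\tr(\sigma\sigma^*)$. The symmetric matrices form a Euclidean space $\mathbb S^d$ with this norm, and $\mathbb O^d$ is the orthogonal group. The norm $|u|_{k,D}$ is the sum of the suprema of the Euclidean norms of the derivatives of orders $0,\dots,k$. Adding the Lipschitz constants of these derivatives gives $|u|_{k,1,D}$. Constants $K$ and $N$ without indices may change from line to line.

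\section{Statement of main theorems}\label{sthm}

Let $A$ be a separable metric space. Let $\sigma^\alpha$ (a $d\times d_1$ matrix), $b^\alpha\in\Rd$ and $c^\alpha\ge0$ be continuous functions of $\alpha\in A$. Let $D=\{x\in\Rd:\psi(x)>0\}$ be a bounded domain, where $\psi\in C^3$ and $|\psi_x|\ge1$ on $\partial D$. Fix $K_0\ge1$ such that
\[
|\psi|_{3,D},\ \|\sigma^\alpha\|,\ |b^\alpha|,\ c^\alpha\le K_0\qquad\text{for all }\alpha\in A.
\]
The payoffs $f^\alpha(x)$ and $g(x)$ are bounded Borel functions on $A\times D$ and $\bar D$.

Let $w_t$ be a $d_1$-dimensional Wiener process relative to a complete filtration, and let $\mathfrak A$ be the set of progressively measurable $A$-valued processes. For $\alpha\in\mathfrak A$ and $x\in\bar D$ put
\[
x_t=x+\int_0^t\sigma^{\alpha_s}dw_s+\int_0^tb^{\alpha_s}ds,\qquad \phi_t=\int_0^tc^{\alpha_s}ds,
\]
and let $\tau$ be the first exit time of $x_t$ from $D$. The value function is
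\begin{equation}\label{v}
v(x)=\sup_{\alpha\in\mathfrak A}E\Big[g(x_\tau)e^{-\phi_\tau}+\int_0^\tau f^{\alpha_t}(x_t)e^{-\phi_t}dt\Big].
\end{equation}
Set $a^\alpha=\frac12\sigma^\alpha(\sigma^\alpha)^*$, $L^\alpha u=\tr(a^\alpha u_{xx})+(b^\alpha,u_x)$ and
\[
H(\gamma,p,z,x)=\sup_{\alpha\in A}\big[\tr(a^\alpha\gamma)+(b^\alpha,p)-c^\alpha z+f^\alpha(x)\big].
\]
We abbreviate $H(u_{xx},u_x,u,x)$ to $H[u]$, and likewise for other operators.

\begin{assumption}\label{a1}
$L^\alpha\psi\le-1$ in $D$ for all $\alpha\in A$.
\end{assumption}

\begin{assumption}\label{a2}
$H(q^*\gamma q,p,z,x)=H(\gamma,p,z,x)$ for all $q\in\mathbb O^d$ and $(\gamma,p,z,x)\in\mathbb S^d\times\Rd\times\mathbb R\times D$.
\end{assumption}

In \cite{Z} the second assumption is written with a supremum over $q$ on the left. This is equivalent because $\mathbb O^d$ is a group.

\begin{theorem}\label{t1}
If Assumption \ref{a1} holds, then $v$ is well defined and $|v|\le|g|_{0,\partial D}+\psi\sup_\alpha|f^\alpha|_{0,D}$ in $D$.
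\end{theorem}

\begin{theorem}\label{t2}
Let Assumptions \ref{a1} and \ref{a2} hold, and let $|g|_{0,1,\partial D}\le K_0$ and $|f^\alpha|_{0,1,D}\le K_0$ for all $\alpha$. Then $v\in C^{0,1}_{loc}(D)\cap C(\bar D)$, and there is $N=N(K_0,d)$ such that for almost every $x\in D$ and all $\xi\in\Rd$
\begin{equation}\label{e1}
|v_{(\xi)}|\le N\Big(|\xi|+\frac{|\px|}{\sqrt\psi}\Big).
\end{equation}
\end{theorem}

\begin{theorem}\label{t3}
Let Assumptions \ref{a1} and \ref{a2} hold, and let $|g|_{1,1,D}\le K_0$. Suppose that for all $\alpha$ we have $|f^\alpha|_{0,1,D}\le K_0$ and $f^\alpha+K_0|x|^2$ is convex on every segment in $D$. Then the following hold with $N=N(K_0,d)$.
\begin{enumerate}
\item[(i)] $v\in C^{1,1}_{loc}(D)\cap C^{0,1}(\bar D)$, and for almost every $x\in D$ and all $\xi\in\Rd$
\begin{equation}\label{e3}
-N\Big(|\xi|^2+\frac{\px^2}{\psi}\Big)\le v_{(\xi)(\xi)}\le N\frac{|\xi|^2}{\psi}.
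\end{equation}
\item[(ii)] $v$ is the unique function in $C^{1,1}_{loc}(D)\cap C(\bar D)$ such that $H[v]=0$ a.e.\ in $D$ and $v=g$ on $\partial D$.
\item[(iii)] For $\kappa>0$, the function
\begin{equation}\label{e2}
v+N\Big[|x|^2+\psi\Big(\log\frac\psi\kappa-1\Big)\Big]
\end{equation}
is convex on every segment in $D$ along which $\psi_{(\xi)(\xi)}\log(\kappa/\psi)\le|\xi|^2$, where $\xi$ is the direction of the segment. If $\psi$ is concave, this includes every segment in $\{0<\psi\le\kappa\}$.
\end{enumerate}
\end{theorem}

\begin{remark}
Let $\mu(\xi)=\inf_{(\zeta,\xi)=1}\sup_\alpha(a^\alpha\zeta,\zeta)$. In \cite{Z}, parts (i) and (ii) are stated under the further hypothesis $\inf_{|\xi|=1}\mu(\xi)>0$, and the upper bound in \eqref{e3} carries the factor $\mu(\xi/|\xi|)^{-1}$. We do not need that hypothesis. Since $\mu(\xi/|\xi|)\le K_0^2$, our upper bound implies Zhou's.
\end{remark}

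\begin{remark}\label{false}
In \cite{Z}, the function \eqref{e2} is said to be convex in $\{0<\psi\le\kappa\}$ for general $\psi$. The derivation in Section 5 there tacitly uses $\psi_{(\xi)(\xi)}\log(\psi/\kappa)\ge0$, and some such condition is necessary. Take $d=2$, a single control with $L^\alpha=\Delta$ and $c^\alpha=f^\alpha=0$, and
\[
D=\{1<|x|<2\},\qquad g=(x^1)^2-(x^2)^2,\qquad \psi=(|x|-1)(2-|x|)\ \text{ near }\bar D.
\]
Then $\Delta\psi=3/|x|-4\le-1$ in $D$, both assumptions hold, and $v=g$. At $(s,0)$ the second derivative of \eqref{e2} with respect to $x^2$ is
\[
-2+N\Big[2+\frac{3-2s}{s}\log\frac\psi\kappa\Big].
\]
For any $N\ge0$ and $\kappa>0$, this is negative when $s$ is close to $1$.
\end{remark}

\section{Outline of the proof}\label{sout}

Section \ref{sver} contains all the probability we use, which amounts to It\^o's formula. Section \ref{sred} reduces Theorems \ref{t2} and \ref{t3} to estimates for a smooth solution $u$ of a smooth equation. It quotes two classical results: the solvability of uniformly elliptic convex equations, used only qualitatively, and Jensen's lemma, used only for uniqueness.

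The estimates are proved in Sections \ref{sdiff}--\ref{ssecond}. We examine the maximum points of
\[
u_{(\xi)}+u^2-M(B+\psi)\qquad\text{and}\qquad -\uxx+|u_x|^2|\xi|^2-MB
\]
in the variables $(x,\xi)$. Here $B=\rho(\psi)|\xi|^2+\px^2/\chi(\psi)$, with $\rho(0)>0$ and $\chi(0)=0$. A maximum on the boundary forces $\xi$ to be tangent, and tangential derivatives are controlled by $g$. At an interior maximum we apply a degenerate elliptic operator $\cL$, for which $B$ is a strict supersolution up to an error quadratic in $B_\xi$. The vanishing of the $\xi$-gradient lets the term $u^2$, or $|u_x|^2|\xi|^2$, absorb that error.

One barrier is enough because we take $\chi=\delta\log(1+\psi/\ve)$. Near the boundary the computation requires $\rho\chi'$ to be small, and we shall have $\rho\chi'\le\delta$ for every $\ve$. Away from the boundary $\chi\to\infty$ as $\ve\to0$. There the second term of $B$ fades away, and the first is an obvious supersolution.

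\section{Proof of Theorem \ref{t1} and a verification lemma}\label{sver}

Let $D_\ell=\{\psi>\ell\}$ for $\ell>0$, and let $\tau_\ell$ be the first exit time from $D_\ell$. By Assumption \ref{a1} and It\^o's formula, $\psi(x_{t\wedge\tau})+t\wedge\tau$ is a nonnegative supermartingale. Hence for every control and every $x\in D_\ell$,
\begin{equation}\label{tau}
E\tau\le\psi(x),\qquad E(\tau-\tau_\ell)\le\ell.
\end{equation}
The first inequality and \eqref{v} prove Theorem \ref{t1}.

The next lemma is the usual verification argument of control theory.

\begin{lemma}\label{ver}
Let Assumption \ref{a1} hold, let $|f^\alpha|_{0,1,D},|g|_{0,1,D}\le K_0$, and let $0<\ell\le1$. If $u$ is $C^3$ in a neighborhood of $\bar D_\ell$, then
\[
|u-v|_{0,D_\ell}\le|u-g|_{0,\partial D_\ell}+K_0|H[u]|_{0,D_\ell}+N(K_0)\sqrt\ell.
\]
\end{lemma}

\begin{proof}
Let $x\in D_\ell$. By \eqref{tau}, $E|x_\tau-x_{\tau_\ell}|\le N\sqrt\ell$, so replacing $\tau$ by $\tau_\ell$ changes the expectation in \eqref{v} by at most $N\sqrt\ell$. Replacing $g$ by $u$ then changes it by at most $|u-g|_{0,\partial D_\ell}$. By It\^o's formula the resulting expectation equals
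\[
u(x)+I(\alpha),\qquad I(\alpha)=E\int_0^{\tau_\ell}G^{\alpha_t}(x_t)e^{-\phi_t}dt,\qquad G^\alpha=L^\alpha u-c^\alpha u+f^\alpha.
\]
Since $\sup_\alpha G^\alpha=H[u]$ and $E\tau\le K_0$, we have $I(\alpha)\le K_0|H[u]|_{0,D_\ell}$ for every control.

For the opposite bound, note that the $G^\alpha$ have a common Lipschitz constant on $\bar D_\ell$. Partition $\bar D_\ell$ into finitely many Borel sets of diameter at most $1/n$, and choose a $(1/n)$-maximizing index at one point of each. This gives a Borel map $\alpha(\cdot):\Rd\to A$, constant outside $\bar D_\ell$, with
\[
G^{\alpha(y)}(y')\ge H[u](y')-C(1/n+|y-y'|),\qquad y,y'\in\bar D_\ell,
\]
where $C$ is independent of $n$. Define a control recursively by $\alpha_t=\alpha(x_{k/n})$ for $k/n\le t<(k+1)/n$. For this control,
\[
E\int_0^{\tau_\ell}|x_t-x_{\lfloor nt\rfloor/n}|\,dt\le Nn^{-3/2}\sum_{k\ge0}\mathsf P(\tau_\ell>k/n)\le Nn^{-1/2}.
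\]
Letting $n\to\infty$ gives $\sup_\alpha I(\alpha)\ge-K_0|H[u]|_{0,D_\ell}$.
\end{proof}

\section{Reduction to derivative estimates}\label{sred}

We first state the a priori estimates. Let $U$ be a bounded $C^3$ domain, let $\psi\in C^3(\bar U)$ be positive in $U$ and zero on $\partial U$, and let $g\in C^2(\bar U)$. Let $F(\gamma,p,z,x)$ be smooth on $\mathbb S^d\times\Rd\times\mathbb R\times\bar U$. At each point of this set define
\begin{equation}\label{coef}
a=F_\gamma,\quad b=F_p,\quad c=-F_z,\quad f=F-\tr(a\gamma)-(b,p)+cz.
\end{equation}
Consider the following conditions, where $K_1,K_2\ge1$.
\begin{enumerate}
\item[(R1)] $|\psi|_{3,U},|g|_{1,U}\le K_1$, and $\psi+|\psi_x|\ge1/K_1$ in $U$.
\item[(R2)] $F$ is invariant under $\gamma\mapsto q^*\gamma q$ for $q\in\mathbb O^d$. At every point, $a\ge0$, $c\ge0$, $\|a\|+|b|+c+|f|+|F_x|\le K_1$, and
\[
\tr(a\psi_{xx}(y))+(b,\psi_x(y))\le-1\qquad\text{for all }y\in U.
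\]
\item[(R3)] $|g|_{2,U}\le K_2$, and the Hessian of $F+K_2|x|^2$ with respect to all its variables is nonnegative.
\end{enumerate}

\begin{proposition}\label{main}
Let $u\in C^2(\bar U)\cap C^4(U)$ satisfy $F[u]=0$ in $U$ and $u=g$ on $\partial U$. Under {\rm(R1)} and {\rm(R2)}, there is $K=K(K_1,d)$ such that in $U\times\Rd$
\begin{equation}\label{p1}
u_{(\xi)}^2\le K\big(|\xi|^2+\px^2/\psi\big).
\end{equation}
If {\rm(R3)} also holds, there is $N=N(K_1,K_2,d)$ such that
\begin{gather}
|u-g|\le N\psi,\qquad|u_x|\le N,\label{p2}\\
-N\big(|\xi|^2+\px^2/\psi\big)\le\uxx\le N|\xi|^2/\psi.\label{p3}
\end{gather}
\end{proposition}

The proposition is proved in Sections \ref{sdiff}--\ref{ssecond}. Here we deduce the theorems from it and from two known results.

\smallskip
\noindent\emph{Classical solvability} (Evans, Krylov, Safonov; see \cite{S} and \cite[Chapter 17]{GT}). Let $U$ be a bounded $C^3$ domain and $g\in C^3(\bar U)$. Let $F$ be smooth with bounded first and second derivatives, convex in $(\gamma,p,z)$, and such that $F_z\le0$ and $F_\gamma\ge hI$ for some $h>0$. Then the problem $F[u]=0$ in $U$, $u=g$ on $\partial U$, has a solution in $C^2(\bar U)\cap C^\infty(U)$.

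\smallskip
\noindent\emph{Jensen's lemma} \cite[Lemma A.3]{CIL}. Let $W$ be $C^{1,1}$ near a strict local maximum point $x_0$, and let $r>0$. Then the points $x$ with $|x-x_0|<r$ at which $W+(p,\cdot)$ has a local maximum for some $|p|<r$ form a set of positive measure.

\begin{proof}[Proof of Theorem \ref{t3}]
For later use we separate two constants. We keep $K_0$ as the bound for $|f^\alpha|_{0,1,D}$ and $|g|_{0,1,D}$, but allow $K_0'\ge K_0$ in the hypotheses on $|g|_{1,1,D}$ and on convexity.

\emph{Regularization.} For small $h>0$, convolve $H$ in all its variables, and $g$ in $x$, with smooth radial probability densities. Take their supports in balls of radius less than both $h$ and $\operatorname{dist}(D_h,\partial D)$. Call the results $H^h$ and $g^h$. We apply Proposition \ref{main} to
\[
U=D_h,\qquad F=H^h+h\tr\gamma,
\]
with boundary data $g^h$ and defining function $2(\psi-h)$. Let us check (R1)--(R3) with $K_1=K_1(K_0,d)$ and $K_2=K_2(K_0',d)$.

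In (R1) only the last inequality needs comment. Suppose that $|\psi_x|\le1/(2K_0)$ at a point of $D$. Then its distance to $\partial D$ is at least $1/(2K_0)$, and by Assumption \ref{a1} the matrix $\psi_{xx}$ has an eigenvalue at most $-K_0^{-2}$. As $\psi>0$ in $D$, Taylor's formula along the eigenvector gives $\psi\ge1/N(K_0)$ at the point. Thus $\psi+|\psi_x|\ge1/N(K_0)$ in $D$, and (R1) follows for small $h$.

The function $H$ is Lipschitz in all variables and convex in $(\gamma,p,z)$. Where it is differentiable in $(\gamma,p,z)$, its coefficients \eqref{coef} are a limit of $(a^\alpha,b^\alpha,c^\alpha,f^\alpha(x))$ along a maximizing sequence, because such a limit defines a supporting affine function. The coefficients of $F$ are averages of these, with $hI$ added to $a$ and an error $O(h)$ in $f$. This gives the inequalities in (R2), the last one because $-2+2h\Delta\psi\le-1$ for small $h$. Invariance survives the convolution because $\gamma\mapsto q^*\gamma q$ is an isometry. Finally, $H+K_0'|x|^2$ is locally convex in all variables, being a supremum of functions convex on segments. This gives (R3).

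\emph{Proof of {\rm(i)} and {\rm(iii)}.} Let $u^h$ be the classical solution of the regularized problem. By \eqref{p3}, $u^h_{xx}$ is locally bounded uniformly in $h$. Therefore
\begin{equation}\label{approx}
|H[u^h]|\le Nh+h|\Delta u^h|\to0\qquad\text{locally uniformly in }D.
\end{equation}
Lemma \ref{ver} and \eqref{p2} give $\limsup_{h\to0}|u^h-v|_{0,D_\ell}\le N\sqrt\ell$ for every $\ell\in(0,1]$. So $u^h\to v$ locally uniformly. The gradients then converge locally uniformly too, and the Hessians converge weakly-$*$ in $L^\infty_{loc}$. Passing to the limit in \eqref{p2} and \eqref{p3} proves (i). From \eqref{p1} we also obtain \eqref{e1}, \emph{with a constant independent of $K_0'$}.

The lower bound in \eqref{p3} likewise passes to the limit on each segment in $D$. Along a segment with direction $\xi$, the second derivative of \eqref{e2} is therefore at least $N[|\xi|^2+\psi_{(\xi)(\xi)}\log(\psi/\kappa)]$. This proves (iii).

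\emph{Proof of {\rm(ii)}.} At almost every $x_0\in D$, the function $v$ has a second order Taylor polynomial $T$. For $\eta>0$, the functions $u^h-T-\eta|x-x_0|^2$ have local maxima at points $x_h\to x_0$, and there $u^h_{xx}\le T_{xx}+2\eta I$. Use \eqref{approx} and the monotonicity of $H$ in $\gamma$, and let $h\to0$ and then $\eta\to0$. This gives $H[v](x_0)\ge0$. Local minima give the reverse inequality.

Suppose that $v_1,v_2$ are two solutions and $v_1>v_2$ somewhere. For small $\eta>0$, the function $v_1-v_2-\eta\psi$ has a positive maximum at some $x_0\in D$. Apply Jensen's lemma to $W=v_1-v_2-\eta\psi-|x-x_0|^4$. We obtain points $x_j\to x_0$ at which both functions are twice differentiable and satisfy the equation, with $v_1>v_2$, $W_{xx}\le0$ and $W_x\to0$. At these points
\[
0=H[v_1]-H[v_2]\le\sup_\alpha L^\alpha(v_1-v_2)\le-\eta+o(1),
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
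Extend $g|_{\partial D}$ to $\Rd$ with the same bound and Lipschitz constant, and let $g_j\to g$ be its mollifications. Define the sup-convolutions
\[
f_j^\alpha(x)=\sup_{y\in D}\big[f^\alpha(y)-k_j(x-y)\big],\qquad k_j(x)=K_0\sqrt{|x|^2+j^{-2}}.
\]
Each $f^\alpha_j$ is $K_0$-Lipschitz, $f_j^\alpha+jK_0|x|^2$ is convex, and $|f^\alpha_j-f^\alpha|\le K_0/j$ in $D$. The corresponding Bellman operator is $\sup_y[H(\gamma,p,z,y)-k_j(x-y)]$, so Assumption \ref{a2} persists. By the preceding proof, the value functions $v_j$ for the payoffs $f_j^\alpha,g_j$ belong to $C(\bar D)$ and satisfy \eqref{e1} with $N$ independent of $j$. By \eqref{v} and \eqref{tau}, $v_j\to v$ uniformly on $\bar D$. The theorem follows.
\end{proof}

\section{Differentiating the equation}\label{sdiff}

From now on we work in the setting of Proposition \ref{main}. Constants $K$ depend only on $K_1$ and $d$, and constants $N$ may also depend on $K_2$. We evaluate \eqref{coef} at $(u_{xx},u_x,u,x)$ and put
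\[
LW=\tr(aW_{xx})+(b,W_x),\qquad\langle p,p'\rangle=(ap,p'),\qquad|p|_a^2=\langle p,p\rangle.
\]
The coefficients of $L$ will never be differentiated. We have $L\psi\le-1$ and
\begin{equation}\label{lin}
(L-c)u=-f,\qquad(L-c)u_{x^i}=-F_{x^i}.
\end{equation}
For $W\in C^2(U)\cap C(\bar U)$,
\begin{equation}\label{mp}
|W|\le|W|_{0,\partial U}+\psi\,|(L-c)W|_{0,U}.
\end{equation}
Indeed, if $k>|(L-c)W|_{0,U}$, then $L-c$ applied to $\pm W-|W|_{0,\partial U}-k\psi$ is positive, so this function has no positive maximum. In particular, $|u|+|Lu|\le K$.

Let $Q=\theta I+P$ be a constant matrix, with $\theta\in\mathbb R$ and $P^*=-P$. For functions $\Phi(x,\xi)$ define
\[
\nabla\Phi=\Phi_x+Q^*\Phi_\xi,\qquad\cL\Phi=a_{ij}\nabla_i\nabla_j\Phi+(b,\Phi_x+2\theta\Phi_\xi).
\]
For every such $Q$, we have $\cL\Phi\le0$ at a local maximum of $\Phi$. We are thus free to choose $Q$ after the maximum point is known. The operator $\cL$ agrees with $L$ on functions of $x$ alone, and
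\[
\cL(\Phi\Psi)=\Phi\cL\Psi+\Psi\cL\Phi+2\langle\nabla\Phi,\nabla\Psi\rangle.
\]
For $W=W(x)$, direct differentiation gives
\begin{gather}
\nabla W_{(\xi)}=W_{xx}\xi+Q^*W_x,\quad\ \cL W_{(\xi)}=LW_{(\xi)}+2\theta LW+2\tr(aW_{xx}P),\label{d1}\\
\nabla|\xi|^2=2Q^*\xi,\qquad\big|\cL|\xi|^2\big|\le K(\|Q\|^2+|\xi|^2).\label{d2}
\end{gather}
Here $LW_{(\xi)}=\xi^iLW_{x^i}$.

\begin{lemma}\label{diff}
We have
\begin{equation}\label{c1}
(\cL-c)u_{(\xi)}\ge-K(|\xi|+|\theta|).
\end{equation}
If {\rm(R3)} holds, then also
\begin{equation}\label{c2}
(\cL-c)\uxx\le2K_2|\xi|^2+4\theta Lu_{(\xi)}+2\theta^2\tr(au_{xx})-2\tr(au_{xx}P^2).
\end{equation}
\end{lemma}

\begin{proof}
Write $\gamma=u_{xx}$. By invariance, for small $s$,
\begin{equation}\label{curve}
F\big(e^{-sP}\gamma(x+s\xi)e^{sP},\,u_x(x+s\xi),\,u(x+s\xi),\,x+s\xi\big)=0.
\end{equation}
Differentiating at $s=0$ with $\xi=0$ gives $\tr(a\gamma P)=0$. Now \eqref{c1} follows from \eqref{d1} and \eqref{lin}.

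Next differentiate \eqref{curve} twice at $s=0$, with arbitrary $\xi$. By (R3), the term containing the second derivatives of $F$ is at least $-2K_2|\xi|^2$. Hence
\[
(L-c)\uxx+4\tr(a\gamma_{(\xi)}P)+2\tr(aP^*\gamma P)+2\tr(a\gamma P^2)\le2K_2|\xi|^2.
\]
On the other hand, the definition of $\cL$ gives
\[
\cL\uxx=L\uxx+4\theta Lu_{(\xi)}+4\tr(a\gamma_{(\xi)}P)+2\tr(aQ^*\gamma Q).
\]
Since $\tr(a\gamma P)=0$, we have $\tr(aQ^*\gamma Q)=\theta^2\tr(a\gamma)+\tr(aP^*\gamma P)$. These three relations give \eqref{c2}.
\end{proof}

\section{Construction of the barrier}\label{sbar}

For $\delta>0$ and $0<\ve\le\delta^2\le1/(2K_1)$, define on $U\times\Rd$
\begin{equation}\label{barrier}
\begin{gathered}
B(x,\xi)=\rho|\xi|^2+\frac{\px^2}{\chi},\\
\rho=\ve+\delta^2\log\Big(1+\frac\psi{\delta^2}\Big),\qquad\chi=\delta\log\Big(1+\frac\psi\ve\Big).
\end{gathered}
\end{equation}
Primes on $\rho$ and $\chi$ denote derivatives with respect to $\psi$.

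\begin{lemma}\label{bar}
There are $\delta,\ve,\nu>0$, depending only on $K_1$ and $d$, with the following property. For each $(x,\xi)\in U\times\Rd$ there is $Q=\theta I+P$ such that $\|P\|\le K|\xi|$ and, at that point,
\begin{equation}\label{super}
\cL B\le-\nu(|\xi|^2+\theta^2)+\ve^{-2}|B_\xi|_a^2.
\end{equation}
\end{lemma}

\begin{proof}
In this proof the constants $K$ are independent of $\delta$ and $\ve$.

\emph{Case 1: $\psi(x)\le\delta^2$.} At the given point put
\[
t=\psi+\ve,\quad n=\psi_x,\quad m=\frac{\px}{\chi},\quad r=m\chi'=\frac{\delta m}t,\quad J=mr=\frac{\delta m^2}t=\frac{tr^2}\delta.
\]
These quantities are held constant when we differentiate. We have $|n|\ge1/(2K_1)$ and
\[
\ve\le\rho\le t\le2\delta^2,\qquad\frac12\le\rho'\le1,\qquad\rho''\le-\frac1{4\delta^2},\qquad\chi''=-\frac\delta{t^2}.
\]
With $k=-\psi_{xx}\xi$, choose
\[
Q=rI+R,\qquad R=\frac{(k,n)I+nk^*-kn^*}{|n|^2}.
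\]
Then $Q$ has the required form, $R^*n=k$, and $\|R\|+|\theta-r|+\|P\|\le K|\xi|$. By \eqref{d1},
\[
\nabla\px=rn=m\nabla\chi,\qquad|\cL\px-2rL\psi|\le K|\xi|.
\]
In the identity
\[
\frac{\px^2}\chi=2m\px-m^2\chi+\frac{(\px-m\chi)^2}\chi,
\]
both $\px-m\chi$ and $\nabla(\px-m\chi)$ vanish at our point. So $\cL$ annihilates the last term there. Since $m^2L\chi=JL\psi-(J/t)|n|_a^2$ and $L\psi\le-1$, we get
\begin{equation}\label{b1}
\cL\frac{\px^2}\chi\le-3J+K|m||\xi|+\frac Jt|n|_a^2.
\end{equation}
For the other term of $B$, the product rule and \eqref{d2} give
\begin{equation}\label{b2}
\cL(\rho|\xi|^2)\le\Big(-\frac12-\frac{|n|_a^2}{4\delta^2}+K|n|_a\Big)|\xi|^2+4\rho'r\langle n,\xi\rangle+Kt(r^2+|\xi|^2).
\end{equation}
In the middle term substitute $2\rho\xi=B_\xi-2mn$. Using $1/(2t)\le\rho'/\rho\le1/\ve$ and $r^2\le J/t$, we find
\begin{equation}\label{b3}
\begin{split}
4\rho'r\langle n,\xi\rangle&=\frac{\rho'}\rho\big(2r\langle n,B_\xi\rangle-4J|n|_a^2\big)\\
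&\le\ve^{-2}|B_\xi|_a^2+r^2|n|_a^2-\frac{2J}t|n|_a^2\le\ve^{-2}|B_\xi|_a^2-\frac Jt|n|_a^2.
\end{split}
\end{equation}
This cancels the last term of \eqref{b1}. The remaining errors are small. We have $tr^2=\delta J$ and $K|n|_a-|n|_a^2/(4\delta^2)\le K^2\delta^2$. Also $m^2\le2\delta J$, so $K|m||\xi|\le J+K^2\delta|\xi|^2$. Combining \eqref{b1}--\eqref{b3} yields
\[
\cL B\le-(2-K\delta)J-\Big(\frac12-K\delta\Big)|\xi|^2+\ve^{-2}|B_\xi|_a^2.
\]
Fix $\delta$ so that $K\delta\le1/4$. Since $J\ge\ve r^2$ and $\theta^2\le2r^2+K|\xi|^2$, inequality \eqref{super} holds for every $\ve\le\delta^2$, with $\nu=\ve/K$.

\emph{Case 2: $\psi(x)>\delta^2$.} Take $Q=0$, so that $\cL=L$. As $\rho$ is concave in $\psi$,
\[
L\rho\le-\rho'\le-\frac{\delta^2}{1+K_1}.
\]
On $\{\psi\ge\delta^2\}$ we have $\chi\ge\delta\log(\delta^2/\ve)$, $|\chi'|\le\delta^{-1}$ and $|\chi''|\le\delta^{-3}$. Thus $1/\chi$ and its first two derivatives in $x$ tend to zero uniformly on this set as $\ve\to0$. Since $|\psi|_{3,U}\le K_1$, we can fix $\ve=\ve(K_1,d)$ so small that
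\[
LB\le-\frac{\delta^2}{2(1+K_1)}|\xi|^2
\]
there. After decreasing $\nu$, this gives \eqref{super}.
\end{proof}

The numbers $\delta,\ve,\nu$ are now fixed. Since $\chi\ge\delta\psi/(1+K_1)$,
\begin{equation}\label{size}
\ve|\xi|^2\le B\le K\big(|\xi|^2+\px^2/\psi\big).
\end{equation}
For $x\in\partial U$ set $B=\ve|\xi|^2$ if $\px=0$, and $B=+\infty$ otherwise. Then $B$ is lower semicontinuous on $\bar U\times\Rd$.

\section{Proof of the first derivative estimate}\label{sfirst}

\begin{proof}[Proof of \eqref{p1}]
For $M\ge1$ consider
\[
\Phi=u_{(\xi)}+u^2-M(B+\psi).
\]
This function is upper semicontinuous on $\bar U\times\Rd$ and tends to $-\infty$ uniformly as $|\xi|\to\infty$. So it attains its maximum at some $(x,\xi)$.

Suppose $x\in U$. Then $\Phi_\xi=0$ means $u_x=MB_\xi$. Hence $cu_{(\xi)}=2cMB\ge0$, and
\[
L(u^2)=2uLu+2|u_x|_a^2\ge2M^2|B_\xi|_a^2-K.
\]
With $Q$ from Lemma \ref{bar}, inequalities \eqref{c1} and \eqref{super} give
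\[
0\ge\cL\Phi\ge M\big[1+\nu(|\xi|^2+\theta^2)\big]-K(1+|\xi|+|\theta|)+M(2M-\ve^{-2})|B_\xi|_a^2.
\]
Fix $M=M(K_1,d)$ so large that the right side is positive for all $\xi$ and $\theta$. This rules out $x\in U$.

Thus $x\in\partial U$, and $\xi$ is tangent to $\partial U$ because $B(x,\xi)<\infty$. Then $u_{(\xi)}=g_{(\xi)}$, and $\max\Phi\le K|\xi|+K-\ve|\xi|^2\le K$. It follows that $u_{(\xi)}\le K(1+B)$ throughout $U\times\Rd$. Replacing $\xi\ne0$ by $\pm\xi/\sqrt{B(x,\xi)}$ gives $|u_{(\xi)}|\le2K\sqrt B$, and \eqref{size} finishes the proof.
\end{proof}

\section{Proof of the second derivative estimate}\label{ssecond}

In this section (R3) is assumed.

\begin{proof}[Proof of \eqref{p2}]
Applying \eqref{mp} to $u-g$ gives $|u-g|\le N\psi$. On $\partial U$ we therefore have $(u-g)_x=k\psi_x$ with a scalar $|k|\le N$. Applying \eqref{mp} to each $u_{x^i}$ and using \eqref{lin} now gives $|u_x|\le N$.
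\end{proof}

Differentiating $u-g=\psi=0$ twice along a curve in $\partial U$ shows that $(u-g)_{(\xi)(\xi)}=k\psi_{(\xi)(\xi)}$ for tangent $\xi$. Hence
\begin{equation}\label{tan}
|\uxx|\le N|\xi|^2\qquad\text{if }x\in\partial U\text{ and }\px=0.
\end{equation}
Also, by \eqref{lin} and \eqref{p2},
\begin{equation}\label{low}
|\tr(au_{xx})|+|Lu_{x^i}|\le N\qquad\text{in }U.
\end{equation}

\begin{proof}[Proof of the lower bound in \eqref{p3}]
Let
\[
M=\max_{x\in\bar U,\ |\xi|=1}\frac{(|u_x|^2-\uxx)^+}{B(x,\xi)}.
\]
By upper semicontinuity the maximum is attained, say at $(x,\xi)$. In view of \eqref{size} it suffices to show that $M\le N$, and we may assume $M\ge1$. If $x\in\partial U$, then $\xi$ is tangent, and $M\le N$ by \eqref{p2} and \eqref{tan}.

Let $x\in U$. By homogeneity in $\xi$, the function
\[
\Phi=-\uxx+|u_x|^2|\xi|^2-MB
\]
is nonpositive on $U\times\Rd$, and it vanishes at $(x,\xi)$. We compute at this point, where $|\xi|=1$. Take $Q$ from Lemma \ref{bar}, so that $\|P\|\le K$, and put $S=\|a^{1/2}u_{xx}\|$.

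Since $\Phi=0$, we have $c\uxx\le c|u_x|^2\le N$. Also $|\tr(au_{xx}P^2)|\le KS$. So \eqref{c2} and \eqref{low} give
\[
-\cL\uxx\ge-N(1+\theta^2+S).
\]
Next, $L|u_x|^2=2S^2+2u_{x^i}Lu_{x^i}\ge2S^2-N$ and $\big|\nabla|u_x|^2\big|_a\le NS$. By the product rule and \eqref{d2},
\[
\cL(|u_x|^2|\xi|^2)\ge2S^2-NS(1+|\theta|)-N(1+\theta^2).
\]
Finally, $\Phi_\xi=0$ reads $MB_\xi=-2u_{xx}\xi+2|u_x|^2\xi$. Thus $M|B_\xi|_a\le2S+N$, and by \eqref{super},
\[
-M\cL B\ge M\nu(1+\theta^2)-N(1+S^2)/M.
\]
Add these three inequalities and absorb the terms linear in $S$:
\[
0\ge\cL\Phi\ge(1-N/M)S^2+(M\nu-N)(1+\theta^2).
\]
This is impossible if $M>\max(N,N/\nu)$.
\end{proof}

\begin{proof}[Proof of the upper bound in \eqref{p3}]
The mean of $q^*u_{xx}q$ over $q\in\mathbb O^d$ is $(\Delta u/d)I$. Convexity and invariance therefore give
\[
F\big((\Delta u/d)I,u_x,u,x\big)\le F[u]=0.
\]
Let $\bar a$ be the value of $F_\gamma$ at the argument on the left. By \eqref{coef} and \eqref{p2}, the inequality implies $(\tr\bar a)\Delta u\le N$. Taking for $y$ in (R2) a maximum point of $\psi$, we get $\tr(\bar a\psi_{xx}(y))\le-1$, so $\tr\bar a\ge1/K_1$. Hence $\Delta u\le N$. By the lower bound, every eigenvalue of $u_{xx}$ is at least $-N/\psi$. Their sum is at most $N$, so each of them is at most $N/\psi$.
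\end{proof}

This completes the proof of Proposition \ref{main}, and with it the proofs of Theorems \ref{t2} and \ref{t3}.

\end{document}
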